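# Asymptotic Optimality of the Complete Graph for Restoring Submodularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scaling algorithms for submodular functions add a small multiple of the cut function of a complete graph. If a set function on $n$ elements violates each submodular inequality by at most $\varepsilon$, this device yields a submodular function within $\varepsilon n^2/16$ of it in the maximum norm. We show that the bound is asymptotically optimal in the worst case, including the constant $1/16$, even if the correction may depend on the function. The best published lower bound was $\Omega(\varepsilon\sqrt n)$. Our example is a polynomial of degree at most four. For this example, every asymptotically optimal correction, averaged over $o(n)$ auxiliary elements, agrees with the complete graph correction up to $o(\varepsilon n^2)$.

## 1 Introduction

Consider a real-valued function $f$ on the subsets of an $n$-element set $V$. The *slack* of $f$ on a pair $X,Y\subseteq V$ is

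$$\nabla f(X,Y)=f(X)+f(Y)-f(X\cap Y)-f(X\cup Y).$$

The function is *submodular* if every slack is nonnegative, and *$\varepsilon$-submodular* if every slack is at least $-\varepsilon$. A *repair* of $f$ is a set function $e$ such that $f+e$ is submodular. We write $\operatorname{dist}(f)$ for the minimum of $\|e\|=\max_X|e(X)|$ over all repairs.

The cut function $\kappa(X)=|X|\,|V\setminus X|$ of the complete graph provides a universal repair. Iwata [7] introduced the complete graph into capacity scaling to preserve submodularity under rounding, and a correction of the same kind appears in recent work of Harks [5]. The minimization algorithm of Iwata–Fleischer–Fujishige [9] and its faster version by Iwata [8] maintain a base of $f$ plus the boundary of a flow in the complete directed graph with capacities $\delta$. Thus they work with $f+\delta\kappa$.

As a repair, the complete graph looks wasteful. The function $\varepsilon\kappa/2$ supplies slack $\varepsilon|X\setminus Y|\,|Y\setminus X|$, which can be as large as $\varepsilon n^2/4$, to a pair that lacks at most $\varepsilon$. It also ignores where the violations occur. This suggests a question: how much of the complete graph can be saved by a repair tailored to $f$?

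The closest earlier work is by Chierichetti–Dasgupta–Kumar [2]. They show that $\operatorname{dist}(f)\le\varepsilon n^2/16$ for every $\varepsilon$-submodular function, and they construct examples with $\operatorname{dist}(f)=\Omega(\varepsilon\sqrt n)$. Related stability problems have much smaller answers. Approximately modular functions are within $O(\varepsilon)$ of modular ones by Kalton–Roberts [10]. Approximately convex functions on $\mathbf R^n$ are within $O(\varepsilon\log n)$ of convex ones [3, 6].

We prove that asymptotically nothing can be saved in the worst case:

$$\sup\{\operatorname{dist}(f)\mid f\text{ is $1$-submodular on }V\}=\frac{n^2}{16}-O(n^{23/12}\log^2 n).$$

In fact, the complete graph itself is forced. Our example has $o(n)$ auxiliary elements. Take any repair of norm $O(n^2)$ and average it over a fixed distribution on subsets of these elements. The result has slack at least $|X\setminus Y|\,|Y\setminus X|-o(n^2)$ on every pair of subsets of the other elements. If the repair is asymptotically optimal, this average equals the cut function of the complete graph divided by two, up to an additive constant and an error $o(n^2)$.

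The construction splits the complete graph into matchings. The auxiliary elements select one matching at a time, and violations occur only on the selected matching. They therefore cannot accumulate. On the other hand, the function has zero slack in enough auxiliary directions that a small repair cannot adapt to the selection, so it has to serve all matchings at once. As in [2], we use functions of the cardinalities of intersections with blocks. The analysis also uses two familiar devices, randomized rounding by a martingale and additive secret sharing.

Section 2 recalls basic facts on slacks. Section 3 presents the construction, and Section 4 bounds its distance from submodularity. Section 5 derives the uniqueness of optimal repairs, an extension to arbitrary graphs, and a tight bound on uncrossing.

## 2 Preliminary

We refer to [4] for background on submodular functions. We write $S+i$ for $S\cup\{i\}$. For a signed measure on a finite set, $\|\cdot\|_1$ denotes the sum of the absolute values of its masses.

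A pair $(S+i,S+j)$ with distinct $i,j\notin S$ is called *elementary*. A function is *locally $1$-submodular* if its slack is at least $-1$ on every elementary pair. The *defect* of $f$ is $\operatorname{def}(f)=\max_{X,Y}\{-\nabla f(X,Y)\}$.

Let $Z,P,Q$ be disjoint, and take chains $\emptyset=P_0\subseteq\cdots\subseteq P_p=P$ and $\emptyset=Q_0\subseteq\cdots\subseteq Q_q=Q$. Telescoping gives

$$\nabla f(Z\cup P,Z\cup Q)=\sum_{a=0}^{p-1}\sum_{b=0}^{q-1}\nabla f(Z\cup P_{a+1}\cup Q_b,\;Z\cup P_a\cup Q_{b+1}).\tag{2.1}$$

With maximal chains, the right-hand side has one elementary slack for each $(i,j)\in P\times Q$. In particular, a locally $1$-submodular function has defect at most $n^2/4$.

Suppose that the ground set is partitioned into blocks. A function is *blockwise submodular* if its slack is nonnegative on every elementary pair whose elements $i,j$ lie in a common block. Average such a function over the sets having prescribed intersection sizes with the blocks. The average is concave in each of these sizes, since its second differences are averages of negated elementary slacks.

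**Theorem 2.1** ([2]) *Every $\varepsilon$-submodular function satisfies $\operatorname{dist}(f)\le\varepsilon n^2/16$.* ■

Indeed, $\nabla\kappa(X,Y)=2|X\setminus Y|\,|Y\setminus X|$ and $0\le\kappa\le n^2/4$, so $\varepsilon(\kappa/2-n^2/16)$ is a repair of the required norm. By rescaling, we take $\varepsilon=1$ from now on.

## 3 A construction

This section turns any locally $1$-submodular function on most of the elements into a $1$-submodular function on $V$. Throughout, $n$ is sufficiently large, and

$$\ell=\lceil6\log_2n\rceil,\qquad w=\lceil n^{1/8}\rceil,\qquad m_1=\lceil n^{11/12}\rceil,\qquad m_2=\lceil n^{19/24}\rceil.$$

A *register of size $m$* consists of $\ell$ disjoint blocks $B_0,\dots,B_{\ell-1}$ of $16m$ elements each. For a set $X$, its *digits* are $z_d=|X\cap B_d|-8m$, and its *value* is $\sum_d2^dz_d$.

**Step 1:** Reserve a register of size $m_1$, called the *counter*. For each integer $\rho$ with $|\rho|\le w$, reserve a further register, called *selector* $\rho$. Its size is $m_1$ if $\rho\in\{-w,0,w\}$ and $m_2$ otherwise.

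**Step 2:** If an odd number of elements remains, set one aside as an idle block. Let $U$ be the set of all elements used so far, and name the others $V_0=\{1,\dots,N\}$. We regard $V_0$ as one more block. Then $N$ is even, and

$$n-N=|U|\le16\ell(4m_1+2wm_2)+1=O(n^{11/12}\log n).$$

**Step 3:** For $X\subseteq V$, put $S=X\cap V_0$ and $k=|S|$. Let $r$ be the value of the counter, $s_\rho$ the value of selector $\rho$, and $s=\sum_\rho s_\rho$. Define

$$\psi(X)=-2\sum_{\substack{i,j\in S\\ i<j}}(s-i-j)^2+s^2(2kr-k-r^2)+\sum_{\rho=-w}^{w}s_\rho^2\bigl(2\rho(k-r)-\rho^2\bigr).$$

**Step 4:** Let $c(X)$ be the number of two-element subsets of $X$ that meet two different blocks. Put $L=n^2+4\|\psi\|$ and $f_0=\psi-Lc$. Given a locally $1$-submodular function $h$ on $V_0$, define

$$f(X)=h(X\cap V_0)+f_0(X).$$

The function $f_0$ is an integer polynomial of degree at most four in the characteristic vector of $X$. The first term of $\psi$ selects the matching $\{\{i,j\}\mid i+j=s\}$. The other two terms complete the squares in the next lemma.

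**Lemma 3.1** *Let $i,j\notin X$ be distinct elements of one block, and let $k,r,s$ be evaluated at $X$. Then $\nabla f_0(X+i,X+j)$ equals*

(a) $2(s-i-j)^2$, *if the block is $V_0$;*

(b) $2\cdot4^d(k-r-\rho)^2$, *if it is block $B_d$ of selector $\rho$;*

(c) $2\cdot4^ds^2$, *if it is block $B_d$ of the counter.*

*Proof.* The function $c$ is affine in the variables of any one block, so it contributes nothing. The last two terms of $\psi$ are affine in $k$, which gives (a).

As a polynomial in $s_\rho$, the function $\psi$ is quadratic with leading coefficient

$$-k(k-1)+(2kr-k-r^2)+2\rho(k-r)-\rho^2=-(k-r-\rho)^2.$$

As a polynomial in $r$, it is quadratic with leading coefficient $-s^2$. An element of $B_d$ raises the value of its register by $2^d$. This gives (b) and (c). ■

**Theorem 3.2** *The function $f_0$ is submodular, and $f$ is $1$-submodular.*

*Proof.* Take $X,Y\subseteq V$ with $P=X\setminus Y$ and $Q=Y\setminus X$ both nonempty, as nested pairs have zero slack.

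If $P\cup Q$ meets two blocks, some pair in $P\times Q$ meets two blocks. Then $-Lc$ has slack at least $L$, and hence $\nabla f_0(X,Y)\ge n^2$. Since $\operatorname{def}(h)\le n^2/4$, we also have $\nabla f(X,Y)\ge0$.

If $P\cup Q$ lies in one block, then $\nabla f_0(X,Y)\ge0$ by (2.1) and Lemma 3.1. For a block of a register, $f$ has the same slack as $f_0$. For the block $V_0$, we obtain

$$\nabla f(X,Y)\ge\sum_{(i,j)\in P\times Q}\bigl(2(s-i-j)^2-1\bigr).$$

The pairs with $i+j=s$ form a matching and contribute $-1$ each. Every other pair contributes at least $1$. The sum is therefore at least $|P||Q|-2\min\{|P|,|Q|\}\ge-1$. ■

## 4 Distance from submodularity

We now show that any repair of $f$ has to remove almost the whole defect of $h$. The first lemma says that a bounded blockwise submodular function can hardly detect the value of a register.

**Lemma 4.1** *Consider a register of size $m\ge2$. For each integer $\sigma$ with $|\sigma|\le2^\ell/m^2$, there is a probability distribution $\pi_\sigma$ on its subsets of value $\sigma$ with the following property. Every blockwise submodular function $e$ on the register with $\|e\|\le R$ satisfies*

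$$|\mathbf E_{\pi_\sigma}e-\mathbf E_{\pi_{\sigma'}}e|\le2R\ell^2/m^2$$

*for any two such integers $\sigma,\sigma'$.*

*Proof.* Let $H(z)$ be the average of $e$ over the subsets with digit vector $z\in\{-8m,\dots,8m\}^\ell$. Then $|H|\le R$, and $H$ is concave in each coordinate. We construct distributions on digit vectors, and take a uniformly random subset with the chosen digits.

Define a random vector $\zeta\in\{-1,0,1\}^\ell$ as follows. Start with $\sigma_0=\sigma$. For $d=0,\dots,\ell-1$, put $\zeta_d=0$ if $\sigma_d/2^d$ is even, and otherwise let $\zeta_d$ be a fair random sign. Then put $\sigma_{d+1}=\sigma_d-2^d\zeta_d$.

The sequence $(\sigma_d)$ is a martingale, $\sigma_d$ is a multiple of $2^d$, and $|\sigma_d-\sigma|<2^d$. Hence $\sigma_\ell\in\{0,\operatorname{sgn}(\sigma)2^\ell\}$, and $\sigma_\ell\ne0$ has probability $|\sigma|/2^\ell\le1/m^2$. Call $\zeta$ *successful* if $\sigma_\ell=0$. In this case $\zeta$ has value $\sigma$.

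For $u=(u_0,\dots,u_{\ell-2})\in\mathbf Z^{\ell-1}$, define $Tu\in\mathbf Z^\ell$ by $(Tu)_d=2u_d-u_{d-1}$, where $u_{-1}=u_{\ell-1}=0$. Every $Tu$ has value zero. Let $\mu$ be the uniform distribution on $\{-m,\dots,m\}^{\ell-1}$. Let $\xi$ be the image under $T$ of a sample from the convolution $\mu*\mu$, independent of $\zeta$. Its coordinates are at most $6m$ in absolute value, so all vectors below are valid digit vectors. We define $\pi_\sigma$ as the law of $\xi+\zeta$ conditioned on success.

Let $\zeta'$ be an independent copy of $\zeta$, with associated sequence $(\sigma'_d)$. Each step in forming $\zeta$ or $-\zeta'$ changes one coordinate and has conditional mean zero. Concavity therefore yields

$$\mathbf EH(\xi)\ge\mathbf EH(\xi+\zeta)\ge\mathbf EH(\xi+\zeta-\zeta').\tag{4.1}$$

Suppose that both vectors are successful. Then $\zeta-\zeta'=Tu$, where $u_d=(\sigma'_{d+1}-\sigma_{d+1})/2^{d+1}\in\{-1,0,1\}$. The conditional law of $u$ is symmetric about zero. Write $\mu_u$ for the translate of $\mu$ by $u$. We have $\|\mu_{\pm u}-\mu\|_1\le\ell/m$, and

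$$\mu_u*\mu+\mu_{-u}*\mu-2\mu*\mu=(\mu_u-\mu)*(\mu-\mu_{-u}).$$

Thus, for each fixed $u$,

$$\bigl|\mathbf E[H(\xi+Tu)+H(\xi-Tu)-2H(\xi)]\bigr|\le R\ell^2/m^2.$$

The probability that $\zeta$ or $\zeta'$ fails is at most $2/m^2$. Consequently, the last term of (4.1) is at least $\mathbf EH(\xi)-R(\ell^2/2+4)/m^2$. Conditioning on success changes the middle term by at most $2R/m^2$. Since $\ell\ge4$, we obtain $|\mathbf E_{\pi_\sigma}e-\mathbf EH(\xi)|\le R\ell^2/m^2$. The law of $\xi$ does not depend on $\sigma$, so the lemma follows. ■

Fix a repair $e$ of $f$, and put $R=\|e\|$. For integers $0\le t,r\le2n$, draw a random set $C\subseteq U$ in three steps.

1. Choose the values $s_\rho$ for $\rho\neq0$ independently and uniformly from $\{1,\dots,n^3\}$.
2. Put $s_0=t-\sum_{\rho\ne0}s_\rho$.
3. Given these values, fill the counter according to $\pi_r$ and each selector $\rho$ according to $\pi_{s_\rho}$, independently. Leave the idle block empty.

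All register values used here and in the next proof are at most $n^4\le2^\ell/m_1^2$ in absolute value, so Lemma 4.1 applies. For $S\subseteq V_0$, define

$$e_{t,r}(S)=\mathbf E\,e(S\cup C),\qquad\bar e=e_{0,0}.$$

The distribution defining $\bar e$ depends only on $n$. We also put $\alpha_1=6R\ell^2/m_1^2$ and $\alpha_2=6R\ell^2/m_2^2$, so that $\alpha_1\le\alpha_2$.

**Lemma 4.2** *The following hold for $S\subseteq V_0$.*

(a) *If $i,j\in V_0\setminus S$ are distinct and $i+j=t$, then $\nabla(h+e_{t,r})(S+i,S+j)\ge0$.*

(b) *If $\bigl||S|-r\bigr|\le w$, then $|e_{t,r}(S)-\bar e(S)|\le\alpha_2$. The bound improves to $\alpha_1$ if $|S|-r\in\{-w,0,w\}$.*

*Proof.* Every set $C$ in the definition of $e_{t,r}$ has $s=t$. By Lemma 3.1(a), the slack of $f$ on $(S\cup C+i,S\cup C+j)$ equals $\nabla h(S+i,S+j)$. Averaging the submodular inequality for $f+e$ proves (a).

For (b), put $\rho=|S|-r$, and let $m$ be the size of selector $\rho$. Fix $S$ and the contents of all other registers, with the counter at value $r$. By Lemma 3.1(b), $f$ has zero slack within each block of selector $\rho$. Hence $e$ is blockwise submodular on this selector. By Lemma 4.1, replacing $s_\rho$ with $s_\rho-t$ changes the expectation of $e$ by at most $2R\ell^2/m^2$.

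The new selector values sum to zero. If $\rho=0$, their law is the one defining $e_{0,r}$. Otherwise the two laws have $\ell_1$-distance at most $2t/n^3$, which changes the expectation by at most $4R/n^2\le2R\ell^2/m^2$.

When $s=0$, Lemma 3.1(c) shows that $e$ is blockwise submodular on the counter. Lemma 4.1 then gives $|e_{0,r}(S)-e_{0,0}(S)|\le2R\ell^2/m_1^2$. The three errors sum to at most $6R\ell^2/m^2$. ■

Next we compare averages over a matching with averages over all pairs. Fix disjoint $Z,P,Q\subseteq V_0$ with $p=|P|\ge1$ and $q=|Q|\ge1$. A set $Z\cup A\cup B$ with $A\subseteq P$ and $B\subseteq Q$ has *type* $(|A|,|B|)$. A *cell* is a pair $(a,b)$ with $0\le a<p$ and $0\le b<q$.

Given a cell $(a,b)$ and a nonempty matching $M\subseteq P\times Q$, choose $(i,j)\in M$ uniformly. Then choose $S$ uniformly among the sets of type $(a,b)$ that avoid $i$ and $j$. We call $S$, $S+i$, $S+j$ and $S+i+j$ the four *corners*. For each corner, take the $\ell_1$-distance between its law and the uniform law on its type. Let $\eta_M(a,b)$ be the sum of these four distances.

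**Lemma 4.3** *The sum of $\eta_M(a,b)$ over all cells is at most $16pq/\sqrt{|M|}$.*

*Proof.* Each corner prescribes whether $i$ is present and whether $j$ is present. For a uniformly random set of the type of this corner, let $\nu$ count the pairs of $M$ that show the prescribed pattern. The law of the corner has density $\nu/\mathbf E\nu$ with respect to the uniform law.

A given pair shows the pattern with probability $\beta\gamma$. Here $\beta=(a+1)/p$ if $i$ is to be present, and $\beta=(p-a)/p$ otherwise. The factor $\gamma$ is defined in the same way from $b$ and $q$.

The intersections of the random set with $P$ and $Q$ are independent samples without replacement. The indicators for two disjoint pairs are therefore nonpositively correlated, and $\operatorname{Var}\nu\le\mathbf E\nu=\beta\gamma|M|$. Thus the distance for this corner is at most $(\beta\gamma|M|)^{-1/2}$.

As $a$ varies, $\beta$ takes the values $1/p,\dots,p/p$, so $\sum_a\beta^{-1/2}\le2p$. Likewise $\sum_b\gamma^{-1/2}\le2q$. Summing over the four corners completes the proof. ■

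Put $\theta=120\,\ell^2n^{-1/12}=O(n^{-1/12}\log^2n)$.

**Theorem 4.4** *For every locally $1$-submodular $h$ and every repair $e$ of the resulting function $f$, we have $\operatorname{def}(h+\bar e)\le\theta\|e\|$. Consequently,*

$$\operatorname{dist}(f)\ge\frac{\operatorname{def}(h)}{4+\theta}.$$

*Proof.* Put $g=h+\bar e$. We bound $-\nabla g(Z\cup P,Z\cup Q)$ for $Z,P,Q$ as above. For a function $G$ on the subsets of $V_0$, let $G[a,b]$ be its average over type $(a,b)$, and put

$$\Delta G(a,b)=G[a+1,b]+G[a,b+1]-G[a,b]-G[a+1,b+1].$$

The nonempty sets $M_t=\{(i,j)\in P\times Q\mid i+j=t\}$ partition $P\times Q$ into at most $2n$ matchings. Let $\Delta_tG(a,b)$ be the expectation of $\nabla G(S+i,S+j)$ in the experiment for $M_t$ and the cell $(a,b)$.

Choosing $t$ with probability $|M_t|/pq$ makes $(i,j)$ uniform on $P\times Q$. Each corner is then uniform on its type. By telescoping,

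$$\nabla g(Z\cup P,Z\cup Q)=\sum_{(a,b)}\Delta g(a,b)=\sum_t\frac{|M_t|}{pq}\sum_{(a,b)}\Delta_tg(a,b),\tag{4.2}$$

where $(a,b)$ ranges over the cells.

Fix $t$. Let $r$ range over the multiples of $w$ in $[0,n+w)$, of which there are at most $2n/w$. The functions $\omega_r(k)=\max\{0,1-|k-r|/w\}$ sum to one for $0\le k\le n$. Put

$$\lambda_r(a,b)=\omega_r(|Z|+a+b+1),\qquad D_r=e_{t,r}-\bar e.$$

Lemma 4.2(a) gives $-\Delta_tg\le\Delta_tD_r$ on every cell and for every $r$. If $\lambda_r(a,b)>0$, all corners of the cell have cardinality in $[r-w,r+w]$. On such sets $|D_r|\le\alpha_2$ by Lemma 4.2(b). Hence Lemma 4.3 yields

$$-\sum_{(a,b)}\Delta_tg(a,b)\le\frac{16pq\,\alpha_2}{\sqrt{|M_t|}}+\sum_r\sum_{(a,b)}\lambda_r(a,b)\,\Delta D_r(a,b).\tag{4.3}$$

We bound the last sum by collecting the coefficient of each $D_r[a,b]$.

For an interior type, with $0<a<p$ and $0<b<q$, put $k=|Z|+a+b$. The coefficient is $2\omega_r(k)-\omega_r(k-1)-\omega_r(k+1)$. It equals $2/w$ for $k=r$, equals $-1/w$ for $k=r\pm w$, and vanishes otherwise. At these three cardinalities $|D_r|\le\alpha_1$, and each of them has at most $n/2$ interior types. The total contribution over all $r$ is at most $4n^2\alpha_1/w^2$.

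There are at most $2n$ other types. Each is the type of a corner of at most two cells, and the weights $\lambda_r$ of a cell sum to one. These types contribute at most $4n\alpha_2$.

Finally, the Cauchy–Schwarz inequality gives $\sum_t\sqrt{|M_t|}\le\sqrt{2npq}\le n^{3/2}/\sqrt2$. Substituting (4.3) into (4.2), we obtain

$$-\nabla g(Z\cup P,Z\cup Q)\le16n^{3/2}\alpha_2+\frac{4n^2\alpha_1}{w^2}\le(96+24)\,R\ell^2n^{-1/12}=\theta R.$$

This proves the first assertion. Since $\|\bar e\|\le R$, it implies $\operatorname{def}(h)\le(4+\theta)R$, which is the second. ■

**Theorem 4.5** *Let $f^*$ be the function constructed from $h(S)=\binom{|S|}{2}$. It is a $1$-submodular integer polynomial of degree at most four, and*

$$\frac{n^2}{16}-O(n^{23/12}\log^2n)\le\operatorname{dist}(f^*)\le\frac{n^2}{16}.$$

*Moreover, every repair $e$ of $f^*$ satisfies*

$$\nabla\bar e(X,Y)\ge|X\setminus Y|\,|Y\setminus X|-\theta\|e\|\qquad\forall X,Y\subseteq V_0.$$

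*Proof.* We have $\nabla h(X,Y)=-|X\setminus Y|\,|Y\setminus X|$. Thus $h$ is locally $1$-submodular with defect $N^2/4$. Apply Theorems 2.1, 3.2 and 4.4, together with $N=n-O(n^{11/12}\log n)$. ■

## 5 Discussions

Theorem 4.5 also determines the shape of nearly optimal repairs.

**Corollary 5.1** *Let $e$ be a repair of $f^*$ with $\|e\|\le n^2/16+\tau$, where $\tau\ge0$. Then, uniformly for $S\subseteq V_0$,*

$$\bar e(S)=\frac{|S|(N-|S|)}2-\frac{N^2}{16}+O(\tau+n^{23/12}\log^2n).$$

*Proof.* Put $\Lambda=\tau+n^{23/12}\log^2n$ and $G(S)=\bar e(S)-|S|(N-|S|)/2+N^2/16$. Every slack of $G$ is at least $-O(\Lambda)$ by Theorem 4.5.

Call $H\subseteq V_0$ a *half* if $|H|=N/2$. Since $\|\bar e\|\le N^2/16+O(\Lambda)$, we have $G(H)\le O(\Lambda)$ for every half. We also have $G(\emptyset),G(V_0)\ge-O(\Lambda)$. The inequality $\nabla G(H,V_0\setminus H)\ge-O(\Lambda)$ then forces all these values, and this slack, to be $O(\Lambda)$ in absolute value.

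Let $A,B$ be disjoint sets of size at most $N/2$, and choose a half $H\supseteq A$ disjoint from $B$. By (2.1), $\nabla G(H,V_0\setminus H)$ is a sum of four slacks, one of which is $\nabla G(A,B)$. Therefore

$$G(A\cup B)=G(A)+G(B)+O(\Lambda).\tag{5.1}$$

For $|A|\le N/2$, choose $A'$ and $B$ so that $A,A',B$ are disjoint, $|A'|=|A|$, and $A\cup B$ is a half. Applying (5.1) to $(A,B)$ and $(A',B)$ gives $G(A')=G(A)+O(\Lambda)$. Applying it to $(A,A')$ then gives $|G(A)|\le\|G\|/2+O(\Lambda)$.

A larger set is the disjoint union of a half and such a set $A$, so it satisfies the same bound by (5.1). Hence $\|G\|=O(\Lambda)$. ■

The complete graph can be replaced by any simple graph $\Gamma$ on $V_0$. Let $h(S)$ count the edges inside $S$, and let $\kappa_\Gamma$ be the cut function of $\Gamma$. Then $h$ is locally $1$-submodular, and its defect is the maximum cut size $\|\kappa_\Gamma\|$. Since $h+\kappa_\Gamma/2$ is modular and $f_0$ is submodular, the function $\kappa_\Gamma(X\cap V_0)/2-\|\kappa_\Gamma\|/4$ is a repair of $f$. Theorem 4.4 shows that it is asymptotically optimal:

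$$\frac{\|\kappa_\Gamma\|}{4+\theta}\le\operatorname{dist}(f)\le\frac{\|\kappa_\Gamma\|}4.$$

The main theorem has a dual form. An *uncrossing step* on a multiset $\mathcal F$ of subsets of $V$ replaces two incomparable members by their intersection and union. Each step lowers $\sum_{X\in\mathcal F}\kappa(X)$ by at least two, so at most $n^2|\mathcal F|/8$ steps are possible. A chain can be reached in $O(|\mathcal F|\log|\mathcal F|)$ steps by using intersection and union as the comparator of the sorting network in [1]. For other targets, even the shortest sequence can almost exhaust the potential.

**Corollary 5.2** *There are multisets $\mathcal F$ and $\mathcal G$ of subsets of $V$ such that $\mathcal G$ can be obtained from $\mathcal F$ by uncrossing, but every such sequence has at least $(1/8-o(1))\,n^2|\mathcal F|$ steps.*

*Proof.* Regard multisets as nonnegative integer vectors indexed by $2^V$, and let $u_{XY}$ be the change caused by uncrossing $X$ and $Y$. By linear programming duality, $\operatorname{dist}(f^*)$ is the maximum of $\langle u,f^*\rangle$ over the nonnegative combinations $u$ of the vectors $u_{XY}$ with $\|u\|_1\le1$.

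Scale a rational optimal solution to get a nonzero vector $u=\sum c_{XY}u_{XY}$ with nonnegative integer coefficients and $\langle u,f^*\rangle=\|u\|_1\operatorname{dist}(f^*)$. Its positive and negative parts $\mathcal U^+$ and $\mathcal U^-$ each have $\|u\|_1/2$ members. Let $\mathcal C$ contain $c_{XY}$ copies of $X$ and of $Y$ for each pair.

Performing the corresponding steps turns $\mathcal C+\mathcal U^-$ into $\mathcal C+\mathcal U^+$. Repeating this $K$ times turns $\mathcal F=\mathcal C+K\mathcal U^-$ into $\mathcal G=\mathcal C+K\mathcal U^+$.

Any step raises the sum of $f^*$ over the multiset by at most one. Every sequence from $\mathcal F$ to $\mathcal G$ thus has at least $K\|u\|_1\operatorname{dist}(f^*)$ steps. The ratio of this number to $|\mathcal F|$ tends to $2\operatorname{dist}(f^*)$ as $K\to\infty$, and Theorem 4.5 completes the proof. ■

Our results are asymptotic. The error term becomes small only for very large $n$, and we have not determined its true order. The results also concern repair in the maximum norm only. They give no lower bound for algorithms that minimize an approximately submodular function without first making it submodular.
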